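# A direct proof of the second order sufficient conditions for bang-bang controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control problems with $C^2$ data, in which the control enters linearly and ranges over a bounded polyhedron. Osmolovskii's theorem asserts that a bang-bang extremal with finitely many regular switchings along edges is a strict strong minimum, provided that the maximum of certain quadratic forms is positive on the nonzero critical directions. We give a short, self-contained proof, based on Taylor's formula, Gronwall's inequality and compactness in a finite-dimensional space. The proof allows for variable end times, endpoint equalities and inequalities, nonunique and abnormal multipliers, and unessential state variables. The same expansion also yields the corresponding necessary condition.

**Keywords:** bang-bang control, second order conditions, strong minimum, critical cone, $Q$-transformation.

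## 1. Introduction

Second order sufficient conditions (SSC) for bang-bang controls have been established along two main routes. The first starts from the abstract theory of higher order conditions of Levitin, Milyutin, Osmolovskii (1978). It passes through quadratic conditions for general broken extremals, see Osmolovskii (1995, 2004), and then specializes them to problems linear in the control, see Milyutin, Osmolovskii (1998), Part 2, Chapter 3, and Osmolovskii, Maurer (2012). The outcome is quoted without proof as Theorem 3.2 in Maurer, Osmolovskii (2003). All the optimality tests of that paper rest on it.

The second route constructs a field of extremals. Agrachev, Stefani, Zezza (2002) do so for a fixed time interval and endpoints on manifolds, and Poggiolini (2006) treats a free final time. Agrachev, Motta (2026) use fields with corners for normal, piecewise regular extremals with fixed endpoints. A field is built around a single multiplier, whereas in Osmolovskii's theorem the multiplier may depend on the critical direction.

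The purpose of this article is to prove Osmolovskii's theorem in full without either theory. We split an arbitrary control variation into components along the switching edges and a remainder. One number $N$ measures both the remainder and the spread of the edge components around the switching points. The first order term of the Lagrange function bounds $N$. In turn, $N$ bounds the error made in replacing the variation by a shift of the switching points. Hence the only limit to be taken is in a finite-dimensional space. We never have to restore feasibility, so no regularity of the constraints is involved.

The closest earlier arguments known to us are those of Casas, Wachsmuth, Wachsmuth (2017) and Christof, Wachsmuth (2018). They obtain $L_1$-local optimality for scalar bang-bang controls without endpoint constraints. The latter authors normalize control variations in $L_1$ and pass to limit measures on the switching set. Several other ingredients of our proof are also known:

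- Arguing with a normalized sequence of competitors is classical, see Hestenes (1966).
- Quadratic growth in $L_1$ at simple zeros of the switching function appears in Felgenhauer (2003).
- The use of a primitive of the control variation goes back to Goh (1966).
- Convergence of the controls is deduced from growth of the Hamiltonian in Milyutin, Osmolovskii (1998) and Bonnans, Dupuis, Pfeiffer (2014).

Our contribution is the combination of these ideas in Propositions 3.2 and 3.3, which reaches the full theorem directly.

Section 2 states the problem. Section 3 contains the theorem and its entire proof. Section 4 adds short proofs of the necessary condition and of the $Q$-tests of Maurer, Osmolovskii (2003). In Section 5, two examples show that our readings of the terms "polyhedron" and "unessential" cannot be dropped.

## 2. Bang-bang controls on a variable time interval

### 2.1. The control problem

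With $p=(t_0,x(t_0),t_1,x(t_1))$, the problem is to

$$\text{minimize } J(p) \tag{1}$$

subject to

$$\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad u(t)\in U,\quad (t,x(t))\in\mathcal Q, \tag{2}$$

$$F(p)\le 0,\qquad K(p)=0,\qquad p\in\mathcal P. \tag{3}$$

The functions $J,F,K$ are $C^2$ on the open set $\mathcal P$, and $a,B$ are $C^2$ on the open set $\mathcal Q$. The polyhedron $U$ is the convex hull of its finite vertex set $V$. A *trajectory* is a solution of (2) on an interval $[t_0,t_1]$, with $x$ absolutely continuous and $u$ measurable. It is *admissible* if (3) holds as well.

We fix an admissible trajectory $\mathcal T=(x,u)$ on $\Delta=[t_0,t_1]$. Its control is piecewise constant, with jump set $\theta=\{\tau_1<\dots<\tau_s\}\subset(t_0,t_1)$, $s\ge0$. For any function $y$, we write $y^{k\pm}=y(\tau_k\pm0)$ and $[y]^k=y^{k+}-y^{k-}$. In particular, $[\dot x]^k=B(\tau_k,x(\tau_k))[u]^k$. Omitted arguments are taken along $\mathcal T$, and an asterisk denotes transposition.

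### 2.2. Multipliers

For row vectors $\psi,\alpha,\beta$ and a number $\alpha_0$, put

$$H=\psi f,\qquad \sigma(t)=\psi(t)B(t,x(t)),\qquad l=\alpha_0J+\alpha F+\beta K .$$

Let $\Lambda$ be the convex cone of all $\lambda=(\alpha_0,\alpha,\beta,\psi(\cdot))$, with $\psi$ continuous, such that

$$\alpha_0\ge0,\quad \alpha\ge0,\quad \alpha F(p)=0,\qquad \dot\psi=-H_x \ \text{ on }\Delta\setminus\theta, \tag{4}$$

$$\psi(t_0)=-l_{x_0},\quad \psi(t_1)=l_{x_1},\quad H(t_0)=l_{t_0},\quad H(t_1)=-l_{t_1}, \tag{5}$$

$$\sigma(t)(v-u(t))\ge0\qquad\text{for all } v\in U,\ t\in\Delta\setminus\theta. \tag{6}$$

The set $M_0$ consists of those $\lambda\in\Lambda$ for which $\alpha_0+\sum\alpha_i+\sum|\beta_j|=1$.

By (6), the function $\varphi_k(t)=\sigma(t)[u]^k$ is nonnegative just before $\tau_k$ and nonpositive just after it. Write $b(t,x)=B(t,x)[u]^k$. Then $\dot\varphi_k=\psi(b_t+b_xf-f_xb)$, and the jump of this expression at $\tau_k$ is $\psi(b_xb-b_xb)=0$. Thus $\varphi_k$ is $C^1$ near $\tau_k$, and

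$$\varphi_k(\tau_k)=0,\qquad D^k(H):=-\dot\varphi_k(\tau_k)\ge0 . \tag{7}$$

The function $\psi_0:=-H=-\psi\dot x$ is therefore continuous, and it satisfies $\dot\psi_0=-H_t$. There is no need to list it among the multipliers.

We continue $u$ by its first and last values to a slightly larger compact interval $\hat\Delta$ that has $\Delta$ in its interior. We continue $x$ and $\psi$ by their differential equations. Both are Lipschitz on $\hat\Delta$ and $C^2$ near $t_0$ and $t_1$.

### 2.3. Strong minimum and bang-bang property

**DEFINITION 2.1** A group of state components is *unessential* if it does not enter $f$, and $J,F,K$ are affine in the vector of its initial and final values. The coefficients may depend on the other components of $p$.

We fix such a group, possibly empty, and denote the vector of the remaining components by $\underline x$.

**DEFINITION 2.2** The trajectory $\mathcal T$ is a *strict strong minimum* if no sequence of admissible trajectories $\mathcal T^n\ne\mathcal T$ on intervals $\Delta^n=[t_0^n,t_1^n]$ satisfies $J(p^n)\le J(p)$ and

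$$t_0^n\to t_0,\quad t_1^n\to t_1,\quad x^n(t_0^n)\to x(t_0),\quad \max_{\Delta^n\cap\Delta}|\underline x^n-\underline x|\to0 . \tag{8}$$

**DEFINITION 2.3** A multiplier $\lambda\in\Lambda$ has the *bang-bang property* if

$$\operatorname*{Arg\,min}_{v\in U}\sigma(t)v=[u(t-0),u(t+0)]\qquad\text{for all } t\in\Delta, \tag{9}$$

where the right hand side is a line segment. We call $\lambda$ *strict* if, in addition, $D^k(H)>0$ for all $k$.

## 3. Quadratic sufficient conditions

### 3.1. Critical cone, quadratic form and main theorem

Let $\mathcal Z$ be the space of all $\bar z=(\bar t_0,\bar t_1,\xi,\bar x)$, where $\bar t_0,\bar t_1\in\mathbb R$, $\xi\in\mathbb R^s$, and

$$\dot{\bar x}=f_x\bar x\ \text{ on }\hat\Delta\setminus\theta,\qquad [\bar x]^k=[\dot x]^k\xi_k,\quad k=1,\dots,s. \tag{10}$$

This space is finite-dimensional, with norm $|\bar z|=|\bar t_0|+|\bar t_1|+|\bar x(t_0)|+\sum|\xi_k|$. Put

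$$\tilde x_i=\bar x(t_i)+\bar t_i\dot x(t_i),\qquad \bar p=(\bar t_0,\tilde x_0,\bar t_1,\tilde x_1). \tag{11}$$

Let $\mathcal K_0$ be the cone of vectors $\bar p$ with $J'(p)\bar p\le0$, $K'(p)\bar p=0$, and $F_i'(p)\bar p\le0$ whenever $F_i(p)=0$. The *critical cone* is $\mathcal K=\{\bar z\in\mathcal Z:\bar p\in\mathcal K_0\}$. For $\lambda\in\Lambda$ and $\bar z\in\mathcal Z$, define

$$\Omega(\lambda,\bar z)=\langle A\bar p,\bar p\rangle+\sum_{k=1}^s\Big(D^k(H)\xi_k^2+2[H_x]^k\bar x^k_{av}\xi_k\Big)+\int_{t_0}^{t_1}\langle H_{xx}\bar x,\bar x\rangle\,dt, \tag{12}$$

where $\bar x^k_{av}=\frac12(\bar x^{k-}+\bar x^{k+})$ and

$$\langle A\bar p,\bar p\rangle=\langle l_{pp}\bar p,\bar p\rangle+\sum_{i=0}^1(-1)^i\Big(2\dot\psi(t_i)\tilde x_i\bar t_i+\big(\dot\psi_0(t_i)-\dot\psi(t_i)\dot x(t_i)\big)\bar t_i^{\,2}\Big). \tag{13}$$

The form $\Omega$ depends linearly on $\lambda$. The following is Theorem 3.2 of Maurer, Osmolovskii (2003).

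**THEOREM 3.1 (Osmolovskii)** *Suppose that*

*(a) some $\lambda\in M_0$ has the bang-bang property (9);*

*(b) some $\lambda\in M_0$ satisfies $D^k(H)>0$ for $k=1,\dots,s$;*

*(c) for each $\bar z\in\mathcal K\setminus\{0\}$ there is $\lambda\in M_0$ with $\Omega(\lambda,\bar z)>0$.*

*Then $\mathcal T$ is a strict strong minimum.*

We prepare the proof by three propositions. Fix $h>0$ such that the intervals $I_k=[\tau_k-h,\tau_k+h]$ are disjoint and lie in $(t_0,t_1)$. Below, $\mathcal T'=(x',u')$ is a trajectory with endpoint vector $p'\in\mathcal P$, defined on an interval $\Delta'=[t_0',t_1']\subset\hat\Delta$ that contains all $I_k$. We put $\delta x=x'-x$ and $\delta u=u'-u$. Integrals and norms are over $\Delta'$ unless indicated otherwise. Constants may depend on $\lambda$, but not on $\mathcal T'$.

### 3.2. The increment of the Lagrange function

For $\lambda\in\Lambda$, define a function of $p'=(t_0',x_0',t_1',x_1')$ by

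$$G(p')=l(p')-l(p)+\sum_{i=0}^1(-1)^i\psi(t_i')\big(x_i'-x(t_i')\big). \tag{14}$$

Put also

$$\delta B=B(t,x')-B(t,x),\qquad R=H(t,x',\psi,u)-H(t,x,\psi,u)-H_x\delta x .$$

**PROPOSITION 3.1** *We have*

$$l(p')-l(p)=\int\sigma\,\delta u\,dt+G(p')+\int\psi\,\delta B\,\delta u\,dt+\int R\,dt . \tag{15}$$

*The function $G$ is $C^2$ near $p$. Its value and gradient at $p$ vanish, and its Hessian at $p$ is $A$.*

*Proof.* The adjoint equation gives $\frac{d}{dt}(\psi\,\delta x)=\sigma\delta u+\psi\,\delta B\,\delta u+R$. Integration yields (15). Next, substitute $p'=p+\varepsilon\bar p$ in (14). The product $\psi(t_i')(x_i'-x(t_i'))$ becomes

$$\varepsilon\,\psi(\tilde x_i-\dot x\bar t_i)+\tfrac12\varepsilon^2\big(2\dot\psi\tilde x_i\bar t_i-(2\dot\psi\dot x+\psi\ddot x)\bar t_i^{\,2}\big)+o(\varepsilon^2),$$

with coefficients evaluated at $t_i$. By (5), the terms of first order in (14) cancel. Since $\dot\psi_0=-\dot\psi\dot x-\psi\ddot x$, the terms of second order give (13). ∎

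### 3.3. Splitting of the control variation

A *splitting* of $\delta u$ is a representation

$$\delta u=\sum_{k=1}^s\eta_k\,[u]^k+r \tag{16}$$

in which the measurable scalar function $\eta_k$ vanishes outside $I_k$, takes values in $[0,1]$ before $\tau_k$, and takes values in $[-1,0]$ after $\tau_k$. Let $m_k^-$ and $m_k^+$ be the integrals of $|\eta_k|$ over the left and right halves of $I_k$. We set

$$\begin{aligned}\gamma&=|t_0'-t_0|+|t_1'-t_1|+|\delta x(t_0')|+\sum_k(m_k^-+m_k^+)+\|r\|_1,\\ N&=\|r\|_1+\sum_k\int|t-\tau_k|\,|\eta_k|\,dt .\end{aligned} \tag{17}$$

Clearly $\|\delta u\|_1=O(\gamma)$.

We shall use the bathtub principle, see Lieb, Loss (2001), in the following form. Let $0\le\eta\le1$ on $[0,h]$ and $m=\int_0^h\eta\,dt$. If a continuous function $\varphi$ satisfies $\varphi\le\varphi(m)$ on $[0,m]$ and $\varphi\ge\varphi(m)$ on $[m,h]$, then

$$\int_0^h\varphi\,\eta\,dt\ge\int_0^m\varphi\,dt . \tag{18}$$

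To see this, integrate the inequality $(\varphi-\varphi(m))(\eta-\chi_{[0,m]})\ge0$, where $\chi$ denotes a characteristic function. The choice $\varphi(t)=t$ gives

$$(m_k^\pm)^2\le2N. \tag{19}$$

**PROPOSITION 3.2** *Under assumption (a), each $\delta u$ has a splitting, independent of $\lambda$, with the following properties. For every strict $\lambda$ there is $c>0$ such that, for $t_0',t_1'$ sufficiently close to $t_0,t_1$,*

$$\int\sigma\,\delta u\,dt\ge cN, \tag{20}$$

$$\int\sigma\,\delta u\,dt\ge\frac12\sum_kD^k(H)\big((m_k^-)^2+(m_k^+)^2\big)+o(\gamma^2)\qquad(\gamma\to0). \tag{21}$$

*Proof.* Write $u'(t)=\sum_{v\in V}\nu_v(t)v$ as a convex combination with measurable weights. For instance, cover $U$ by finitely many simplices with vertices in $V$, and use barycentric coordinates in the first one that contains $u'(t)$.

By (9), the values of $u$ are vertices. On the left half of $I_k$, let $\eta_k$ be the weight of $u^{k+}$. On the right half, let it be minus the weight of $u^{k-}$. Then (16) holds with

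$$r(t)=\sum_{v\in V(t)}\nu_v(t)\,(v-u(t)),$$

where $V(t)=V\setminus\{u^{k-},u^{k+}\}$ on $I_k$, and $V(t)=V\setminus\{u(t)\}$ outside these intervals.

Let $\lambda$ be strict. The points $\tau_k$ and $\tau_k\pm h$ cut $\Delta$ into finitely many open intervals, on each of which $u(t)$ and $V(t)$ are constant. By (9), for $v\in V(t)$ the function $\sigma(t)(v-u(t))$ extends to a positive continuous function on the closure of each interval. These functions therefore have a common positive lower bound, which persists slightly beyond $t_0$ and $t_1$. Hence $\sigma r\ge c|r|$ for some $c>0$. Since $\varphi_k\eta_k\ge0$, we obtain

$$\sigma\,\delta u\ge c|r|+\sum_k|\varphi_k|\,|\eta_k| .$$

Each function $\varphi(t)=|\varphi_k(\tau_k\pm t)|$ is $C^1$ on $[0,h]$ and, by (9), positive on $(0,h]$. Moreover, $\varphi(0)=0$ and $\dot\varphi(0)=D^k(H)>0$. Thus $\varphi(t)\ge ct$ after decreasing $c$, which proves (20).

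Finally, $\varphi$ increases near $0$ and is bounded away from zero elsewhere. So (18) applies for all small $m$, and its right hand side equals $\frac12D^k(H)m^2+o(m^2)$. This proves (21). ∎

### 3.4. Second order expansion

Given $\mathcal T'$ and a splitting, we define the *associated element* $\bar z\in\mathcal Z$ by

$$\bar t_i=t_i'-t_i,\qquad \xi_k=\int\eta_k\,dt=m_k^--m_k^+,\qquad \bar x(t_0)=\delta x(t_0') .$$

Note that $|\bar z|\le\gamma$. The next proposition requires neither admissibility of $\mathcal T'$ nor assumptions (a)–(c).

**PROPOSITION 3.3** *Consider a sequence of trajectories $\mathcal T'$ with splittings such that $\gamma\to0$, $\|\delta x\|_\infty=O(\gamma)$ and $N=O(\gamma^2)$. Then the associated elements satisfy*

$$p'-p=\bar p+O(\gamma^2) \tag{22}$$

*and, for every $\lambda\in\Lambda$,*

$$l(p')-l(p)=\frac12\Omega(\lambda,\bar z)+\int\sigma\,\delta u\,dt-\frac12\sum_kD^k(H)\xi_k^2+o(\gamma^2). \tag{23}$$

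*Proof.* The state equation can be written as $\delta\dot x=f_x\delta x+\sum_k[\dot x]^k\eta_k+e$, where

$$e=\big(f(t,x',u)-f(t,x,u)-f_x\delta x\big)+\delta B\,\delta u+Br+\sum_k\big(B[u]^k-[\dot x]^k\big)\eta_k .$$

In $L_1$, the first two terms are $O(\gamma^2)$. The last two are $O(N)$, because $B(t,x(t))$ is Lipschitz in $t$. So $\|e\|_1=O(\gamma^2)$.

Put $\zeta_k(t)=\int_{-\infty}^t\eta_k$ and $w_k=\zeta_k-\xi_k\chi_{\{t>\tau_k\}}$. The function $w_k$ vanishes outside $I_k$. It equals $\int_{-\infty}^t|\eta_k|$ before $\tau_k$ and $\int_t^\infty|\eta_k|$ after $\tau_k$. By Fubini's theorem,

$$\|w_k\|_1=\int|t-\tau_k|\,|\eta_k|\,dt\le N .$$

In the function $d=\delta x-\bar x-\sum_k[\dot x]^kw_k$ the jumps cancel, so $d$ is absolutely continuous. It satisfies

$$\dot d=f_xd+f_x\sum_k[\dot x]^kw_k+e,\qquad d(t_0')=\bar x(t_0)-\bar x(t_0')=O(\gamma^2).$$

Gronwall's inequality now gives, uniformly on $\Delta'$,

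$$\delta x=\bar x+\sum_k[\dot x]^kw_k+O(\gamma^2). \tag{24}$$

All $w_k$ vanish at $t_i'$. Therefore

$$x'(t_i')-x(t_i)=\delta x(t_i')+x(t_i')-x(t_i)=\tilde x_i+O(\gamma^2),$$

which is (22).

It remains to expand the last three terms of (15). By (22) and Proposition 3.1,

$$G(p')=\tfrac12\langle A\bar p,\bar p\rangle+o(\gamma^2).$$

By (24), $\|\delta x-\bar x\|_1=O(\gamma^2)$. Both $\delta x$ and $\bar x$ are uniformly $O(\gamma)$, and $\Delta'$ differs from $\Delta$ by a set of measure at most $\gamma$. Taylor's formula thus gives

$$\int R\,dt=\tfrac12\int_{t_0}^{t_1}\langle H_{xx}\bar x,\bar x\rangle\,dt+o(\gamma^2).$$

In the remaining integral, $r$ contributes $O(\gamma N)$. On $I_k$, formula (24) reads

$$\delta x=\bar x^{k-}+[\dot x]^k\zeta_k+O(\gamma|t-\tau_k|+\gamma^2).$$

The row vector $\psi\,(B[u]^k)_x$ is Lipschitz in $t$ and equals $[H_x]^k$ at $\tau_k$. Hence, on $I_k$,

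$$\psi\,\delta B\,[u]^k=[H_x]^k\big(\bar x^{k-}+[\dot x]^k\zeta_k\big)+O(\gamma|t-\tau_k|+\gamma^2).$$

Multiply by $\eta_k=\dot\zeta_k$ and integrate. The error is $O(\gamma N+\gamma^3)$, and $\int\zeta_k\dot\zeta_k\,dt=\frac12\xi_k^2$. Since $\bar x^{k-}+\frac12[\dot x]^k\xi_k=\bar x^k_{av}$, we get

$$\int\psi\,\delta B\,\delta u\,dt=\sum_k[H_x]^k\bar x^k_{av}\xi_k+O(\gamma^3).$$

Inserting the three expansions into (15) gives (23). ∎

### 3.5. Proof of Theorem 3.1

For any multiplier, the function $v\mapsto\sigma(t)v$ attains its minimum over $U$ on the whole segment in (9), and $D^k(H)\ge0$. Hence the sum $\hat\lambda$ of the multipliers in (a) and (b) is strict. So is $\lambda+\varepsilon\hat\lambda$ for all $\lambda\in\Lambda$ and $\varepsilon>0$.

Suppose that a sequence as in Definition 2.2 exists. We write $\mathcal T'$ for its general term, discard finitely many terms when necessary, and use the splitting of Proposition 3.2. Since $\mathcal T'\ne\mathcal T$, uniqueness for the state equation gives $\gamma>0$. Admissibility and $J(p')\le J(p)$ imply

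$$l(p')-l(p)\le0\qquad\text{for all }\lambda\in\Lambda. \tag{25}$$

*Step 1: $\gamma\to0$.* The function $f$ depends only on $(t,\underline x,u)$. For $u\in U$, it is uniformly bounded and Lipschitz in $\underline x$ in a tube around the graph of $\underline x$. The length of $\Delta'\setminus\Delta$ tends to zero. By (8) and the bound on the velocity, $\underline x'$ therefore stays in the tube, and $\underline x'-\underline x\to0$ uniformly on all of $\Delta'$. It follows that $\delta B\to0$ and $R\to0$ uniformly, and that $p'$ is bounded.

The function $G$ is affine in the unessential endpoint values. Its coefficients, including the constant term, depend continuously on the other components of $p'$, and these components converge to those of $p$. At $p$ the coefficients vanish, by Proposition 3.1. Thus $G(p')\to0$.

Now (15), (20) and (25), applied to $\hat\lambda$, give

$$cN\le|G(p')|+\int|\psi\,\delta B\,\delta u|\,dt+\int|R|\,dt. \tag{26}$$

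Hence $N\to0$. By (19) and (8), also $\gamma\to0$.

*Step 2: $N=O(\gamma^2)$.* We have $|\delta\dot x|\le C(|\delta x|+|\delta u|)$ for some constant $C$. By Gronwall's inequality, $\|\delta x\|_\infty=O(\gamma)$, and so $|p'-p|=O(\gamma)$. The right hand side of (26) is then $O(\gamma^2)$. Thus Proposition 3.3 applies.

*Step 3: passage to the limit.* Along a subsequence, the associated elements divided by $\gamma$ converge to some $\bar z\in\mathcal Z$, and $m_k^\pm/\gamma\to\mu_k^\pm\ge0$. Since $\|r\|_1\le N=O(\gamma^2)$, the limit satisfies

$$\xi_k=\mu_k^--\mu_k^+,\qquad |\bar t_0|+|\bar t_1|+|\bar x(t_0)|+\sum_k(\mu_k^-+\mu_k^+)=1 . \tag{27}$$

By (22), $(p'-p)/\gamma\to\bar p$. Admissibility and $J(p')\le J(p)$ therefore give $\bar z\in\mathcal K$. Combine (21), (23) and (25), divide by $\gamma^2/2$ and pass to the limit. The result is

$$\Omega(\lambda,\bar z)+2\sum_kD^k(H)\,\mu_k^-\mu_k^+\le0\qquad\text{for every strict }\lambda. \tag{28}$$

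In particular, $\Omega(\lambda+\varepsilon\hat\lambda,\bar z)\le0$ for all $\lambda\in M_0$ and $\varepsilon>0$. Letting $\varepsilon\to0$ and using (c), we find $\bar z=0$. Then $\mu_k^-=\mu_k^+$, and (28) for $\hat\lambda$ shows that all these numbers vanish. This contradicts (27). ∎

## 4. Necessary condition and $Q$-transformation

The proof of Theorem 3.1 is complete. This section derives the other second order theorems of Maurer, Osmolovskii (2003).

### 4.1. The quadratic necessary condition

The trajectory $\mathcal T$ is a *Pontryagin minimum* if there is no sequence of admissible trajectories with $J(p^n)<J(p)$ and $t_i^n\to t_i$ such that, on $\Delta^n\cap\Delta$, $x^n-x\to0$ uniformly and $u^n-u\to0$ in $L_1$. The next result, also due to Osmolovskii, is Theorem 3.1 of Maurer, Osmolovskii (2003). It follows from Proposition 3.3 by the separation argument familiar from the minimum principle.

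**THEOREM 4.1** *If the trajectory $\mathcal T$ with piecewise constant control is a Pontryagin minimum, then for each $\bar z\in\mathcal K$ there is $\lambda\in M_0$ with $\Omega(\lambda,\bar z)\ge0$. In particular, $M_0\ne\emptyset$.*

*Proof.* Let $u_\varepsilon$ be the control $u$ with its switching points moved to $\tau_k-\varepsilon\xi_k$. Let $\mathcal T_\varepsilon$ be the corresponding trajectory with end times $t_i+\varepsilon\bar t_i$ and initial state $x(t_0+\varepsilon\bar t_0)+\varepsilon\bar x(t_0)$. Its endpoint vector $p(\varepsilon)$ is obtained by composing $C^2$ flows, so it is $C^2$ in $\varepsilon$.

For small $\varepsilon>0$, use the splitting in which $r=0$ and $|\eta_k|$ is the characteristic function of the interval between $\tau_k$ and $\tau_k-\varepsilon\xi_k$. The associated element is $\varepsilon\bar z$. Moreover, $\gamma=\varepsilon|\bar z|$, $N\le\gamma^2$ and $\|\delta x\|_\infty=O(\gamma)$. By (7),

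$$\int\sigma\,\delta u\,dt=\tfrac12\varepsilon^2\sum_k D^k(H)\xi_k^2+o(\varepsilon^2).$$

Proposition 3.3 therefore gives

$$p(\varepsilon)=p+\varepsilon\bar p+O(\varepsilon^2),\qquad l(p(\varepsilon))-l(p)=\tfrac12\varepsilon^2\Omega(\lambda,\bar z)+o(\varepsilon^2)\quad(\lambda\in\Lambda). \tag{29}$$

Let $\Phi$ be the vector function made of $J-J(p)$, the active $F_i$, and $K$. We call the first two groups its inequality components. With $\Phi'=\Phi'(p)$, write

$$\Phi(p(\varepsilon))=\varepsilon\Phi'\bar p+\varepsilon^2g+o(\varepsilon^2).$$

Let $E$ be the cone of vectors with nonnegative inequality components and zero $K$-components. Let $\mathcal C$ be the convex cone of vectors

$$q=\big(\vartheta_0,\ y(t_0)+\vartheta_0\dot x(t_0),\ \vartheta_1,\ y(t_1)+\vartheta_1\dot x(t_1)\big),\qquad \dot y=f_xy+\rho B(v-u),$$

where $\vartheta_i\in\mathbb R$, $\rho\ge0$, $v:\Delta\to U$ is measurable, and $y$ is absolutely continuous. We claim that $0$ is not an interior point of the convex set $S=g+\Phi'\mathcal C+E$.

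Otherwise, $0$ is interior to a simplex $\Sigma$ with vertices $g+\Phi'q_j+e_j$, where $q_j\in\mathcal C$ and $e_j\in E$. Continue $\mathcal T_\varepsilon$ to $\hat\Delta$, and put $v_j=u$ outside $\Delta$. For $\omega\in\Sigma$ with barycentric coordinates $\nu_j$, modify $\mathcal T_\varepsilon$ as follows:

- use the control $u_\varepsilon+\varepsilon^2\sum\nu_j\rho_j(v_j-u_\varepsilon)$, which lies in $U$ for small $\varepsilon$;
- add $\varepsilon^2\sum\nu_jy_j(t_0)$ to the state at time $t_0$;
- add $\varepsilon^2\sum\nu_j\vartheta_{ij}$ to the end times, $i=0,1$.

The new endpoint vector $p(\varepsilon,\omega)$ is continuous in $\omega$. Since $u_\varepsilon\to u$ in $L_1$, linearization of (2) gives $p(\varepsilon,\omega)=p(\varepsilon)+\varepsilon^2\sum\nu_jq_j+o(\varepsilon^2)$, uniformly in $\omega$. Hence the maps

$$\Gamma_\varepsilon(\omega)=\varepsilon^{-2}\big(\Phi(p(\varepsilon,\omega))-\varepsilon\Phi'\bar p\big)+\sum\nu_je_j$$

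converge uniformly to the identity on $\Sigma$.

Choose an interior point $\hat\omega$ of $\Sigma$ with negative inequality components and zero $K$-components. For small $\varepsilon$, the map $\omega\mapsto\omega-\Gamma_\varepsilon(\omega)+\hat\omega$ sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point, at which

$$\Phi(p(\varepsilon,\omega))=\varepsilon\Phi'\bar p+\varepsilon^2\Big(\hat\omega-\sum\nu_je_j\Big).$$

Since $\bar p\in\mathcal K_0$, these trajectories are admissible and have smaller cost than $\mathcal T$. Letting $\varepsilon\to0$ contradicts minimality, and the claim follows.

Consequently, some nonzero vector $\pi=(\alpha_0,\alpha,\beta)$ is nonnegative on $S$. We normalize it as in $M_0$ and put $\alpha_i=0$ for the inactive constraints. Then $\alpha_0\ge0$, $\alpha\ge0$, $\pi g\ge0$, and $l_pq\ge0$ on $\mathcal C$. Define $\psi$ by the adjoint equation with $\psi(t_1)=l_{x_1}$. Then

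$$l_pq=\sum_{i=0}^1\big(l_{t_i}+l_{x_i}\dot x(t_i)\big)\vartheta_i+\big(l_{x_0}+\psi(t_0)\big)y(t_0)+\rho\int_{t_0}^{t_1}\sigma(v-u)\,dt .$$

As $\vartheta_i$, $y(t_0)$ and $v$ are arbitrary, (5) and (6) hold. So $\lambda=(\pi,\psi)\in M_0$, and (29) gives $\Omega(\lambda,\bar z)=2\pi g\ge0$. ∎

Formula (29) also recovers the interpretation of $\Omega$ as the Hessian of the Lagrangian in the problem of optimizing the switching points, which is due to Osmolovskii, Maurer (2005, 2007).

### 4.2. A test for positive definiteness

The following transformation is that of Maurer, Osmolovskii (2003), see also Osmolovskii, Lempio (2002). Fix $\lambda\in M_0$. Let $Q(t)$ be a symmetric solution, with arbitrary jumps on $\theta$, of

$$\dot Q+f_x^*Q+Qf_x+H_{xx}=0\qquad\text{on }\Delta\setminus\theta. \tag{30}$$

For $\bar z\in\mathcal Z$ we have $\langle H_{xx}\bar x,\bar x\rangle=-\frac d{dt}\langle Q\bar x,\bar x\rangle$ off $\theta$. Hence $\Omega=\omega_0+\sum_{k=1}^s\omega_k$, where

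$$\omega_0=\langle A\bar p,\bar p\rangle-\langle Q\bar x,\bar x\rangle\Big|_{t_0}^{t_1},\qquad \omega_k=D^k(H)\xi_k^2+2[H_x]^k\bar x_{av}^k\xi_k+[\langle Q\bar x,\bar x\rangle]^k .$$

By (11), $\omega_0$ is a quadratic form in $\bar p$. Put

$$q_{k\pm}=([\dot x]^k)^*Q^{k\pm}+[H_x]^k,\qquad b_{k\pm}=D^k(H)\pm q_{k\pm}[\dot x]^k .$$

Eliminating $\bar x^{k\pm}$ by the jump condition in (10), we obtain for either sign

$$\omega_k=b_{k\pm}\xi_k^2+2\xi_k\,q_{k\pm}\bar x^{k\mp}+\langle[Q]^k\bar x^{k\mp},\bar x^{k\mp}\rangle . \tag{31}$$

Let $M_{k\pm}$ be the matrix of this form in the variables $(\xi_k,\bar x^{k\mp})$.

**THEOREM 4.2** *Let $\omega_0$ be positive on $\mathcal K_0\setminus\{0\}$. For each $k$, let $M_{k+}$ be positive semidefinite, and let at least one of the numbers $b_{k+}$, $D^k(H)$ be positive. Then $\Omega(\lambda,\cdot)$ is positive on $\mathcal K\setminus\{0\}$.*

*The same holds with $M_{k-},b_{k-}$ in place of $M_{k+},b_{k+}$. If $t_0$ and $x(t_0)$ are fixed, then in the first version it suffices to assume $b_{1+}>0$ for $k=1$.*

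*Proof.* If $M_{k+}$ is positive semidefinite and $b_{k+}=0$, then $q_{k+}=0$, and so $D^k(H)=0$. This is excluded, hence all $b_{k+}$ are positive.

On $\mathcal K$, all the forms $\omega_0,\dots,\omega_s$ are nonnegative. If $\Omega(\lambda,\bar z)=0$, they all vanish. Then $\bar p=0$, and so $\bar t_i=0$ and $\bar x(t_i)=0$. If $k$ were the first index with $\xi_k\ne0$, we would have $\bar x^{k-}=0$ and $\omega_k=b_{k+}\xi_k^2>0$. Thus $\xi=0$ and $\bar z=0$.

For the second version, take the last such index. For fixed initial data, $\bar x^{1-}=0$ on all of $\mathcal K$, so that $\omega_1=b_{1+}\xi_1^2$. ∎

This contains Theorems 4.1–4.5 of Maurer, Osmolovskii (2003). As in the proofs given there, the assumption $D^k(H)>0$ is understood for the multiplier that defines $\Omega$. Under that assumption, $b_{k\pm}>0$ is automatic whenever $M_{k\pm}$ is positive semidefinite. Their Theorems 4.6 and 4.7 follow as well: if $b_{k\pm}>0$ and $b_{k\pm}[Q]^k=q_{k\pm}^*q_{k\pm}$, then (31) equals the perfect square $b_{k\pm}^{-1}(b_{k\pm}\xi_k+q_{k\pm}\bar x^{k\mp})^2$.

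## 5. Examples concerning the hypotheses

In Section 2 we took the polyhedron to be bounded, and the endpoint functions to be affine in all unessential variables jointly. Theorem 3.1 is false if either convention is dropped.

### 5.1. An unbounded control set

Minimize $x(t_1)-x(t_1)^2+(t_1-1)^2$ subject to $\dot x=u\ge0$, $t_0=0$, $x(0)=0$. For the trajectory $x=u=0$ on $[0,1]$, the multiplier with $\alpha_0=1$ has $\sigma=1$, and $\Omega=2\bar t_1^{\,2}$ on the one-dimensional critical cone. So (a)–(c) hold. Prolonging the trajectory by $u=2n$ on $(1,1+1/n]$ gives a sequence that satisfies (8) and has cost $-2+n^{-2}<0$.

### 5.2. Separately affine endpoint functions

Minimize $x_1(1)-2x_1(1)x_2(1)$ subject to $\dot x_1=\dot x_2=u\in[0,1]$ and $x(0)=0$, on the fixed interval $[0,1]$. For $u=0$ and $\alpha_0=1$ we have $\sigma=1$ and $\mathcal K=\{0\}$, so (a)–(c) hold. The cost is affine in each component separately. If both components counted as unessential, the theorem would assert global optimality. However, $u=1$ has cost $-1$.

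## 6. Conclusion

The SSC for bang-bang controls follow from three elementary facts: the increment formula (15), the lower bounds (20) and (21) for its first order term, and the approximation (24) of the state variation. The resulting inequality (28) also explains why shifts of the switching points decide optimality. In the limit, a variation acting on both sides of $\tau_k$ adds at least the nonnegative term $2D^k(H)\mu_k^-\mu_k^+$ to the quadratic form of its net shift. The splitting relies on the fact that each switching takes place along a single edge. Simultaneous switchings are excluded by (9) and are not treated here.
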